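\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimal Generalized Universal Coding of Integers Under an Average Delay Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized universal coding of integers (GUCI) is a variable-to-variable length code whose rate is at most $KH(P)$ for every memoryless source with a decreasing distribution $P$ and entropy $0<H(P)<\infty$. Yan, Lin and Han placed the best expansion factor $K$ between $1$ and $2$. Ratios that approach $1$ along a sequence of codes go back to Elias. This paper determines the best factor for a given average phrase length. The delay of a code is defined as the supremum over $P$ of its average phrase length, weighted by the binary entropy of $P(0)$ when $P(0)>1/2$. We prove that a GUCI with expansion factor $K$ and delay at most $d$ exists if and only if $d>2$ and $K\geq 1+1/d$. The code attaining $1+1/d$ is also asymptotically optimal. It follows that without a delay constraint no GUCI is optimal. The constraint concerns only the mean phrase length, and the construction uses rare, very long phrases.
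\end{abstract}

\section{Introduction}\label{sec_intro}
A lossless source code cuts the source sequence into phrases and replaces each phrase by a binary word. In a variable-to-variable length (VV) code, both the phrases and the words may vary in length. Longer phrases allow better compression, so VV codes are compared at a given average phrase length, also called the average delay. This trade-off was studied by Khodak~\cite{K72} and Bugeaud \emph{et al.}~\cite{BDS08} for known sources, and by Krichevsky and Trofimov~\cite{KT81} for unknown sources over finite alphabets.

For a countable alphabet, Elias~\cite{Elias75} considered memoryless sources with an unknown decreasing probability distribution (DPD) $P$. A prefix code for single symbols is a universal coding of integers (UCI) if its expected length is at most $K\max\{1,H(P)\}$ for all such $P$, where $H(P)$ is the entropy. Yan and Lin~\cite{YL21} proved that $K\geq2$ is necessary, and Yan and Han~\cite{YH25} reached $K=2.0386$. Recently, Yan, Han and Zheng~\cite{YHZ26} found the best constant, $2.000124757\ldots$.

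The maximum with $1$ cannot be dropped for single-symbol codes. Yan, Lin and Han~\cite{YLH22} therefore defined generalized universal coding of integers (GUCI). A VV code $\cC$ with coding rate $R_{\cC}$ is a GUCI with \emph{expansion factor} $K$ if
\begin{equation}\label{eq_guci}
R_{\cC}\leq K H(P)
\end{equation}
for every DPD $P$ on $\{0,1,2,\ldots\}$ with $0<H(P)<\infty$. The least such $K$ is written $K_{\cC}^{*}$, and a GUCI that minimizes it is called \emph{optimal}. Their main result~\cite[Theorem~3]{YLH22} gives $K=2$ for run-length encoding followed by the Elias $\gamma$ code. This places the best factor in the range $[1,2]$.

Two earlier results bear on this range. Elias~\cite{Elias75} had already constructed a uniformly universal sequence of codes for countable memoryless sources. For these codes the ratio of rate to entropy is bounded, over all the sources of positive entropy, by numbers that start below $2$ and tend to $1$. Foster, Stine and Wyner~\cite{FSW02} encoded blocks of $n$ symbols from any DPD in $nH(P)+o(nH(P))$ bits on average; see Shamir~\cite{S07} for further redundancy bounds. In view of these works, we do not claim the limit $1$ as new.

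However, these results do not determine how long the phrases must be to reach a given factor, or which code is best for a given phrase length. We answer both questions for the following measure of length. Let $\ell_P(\cD)$ be the average phrase length of the dictionary $\cD$ of $\cC$, and let $h$ be the binary entropy function. The \emph{delay} of $\cC$ is the least $d$ such that
\begin{equation}\label{eq_intro}
\ell_P(\cD)\leq
\begin{cases}
d, & \text{if } P(0)\leq 1/2,\\
d/h(P(0)), & \text{if } P(0)>1/2,
\end{cases}
\end{equation}
for all $P$ as above. Some allowance in the second case is unavoidable. By \eqref{eq_guci}, every GUCI has average phrase length at least $1/(Kh(P(0)))$ on a binary source. Our contributions are the following.
\begin{enumerate}
\item A GUCI with expansion factor $K$ and delay at most $d$ exists if and only if
\[
d>2\quad\text{and}\quad K\geq 1+\frac1d
\]
(Theorem~\ref{thm_main}). In particular, a factor below $3/2$ is available at every feasible delay.
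\item No GUCI has expansion factor $1$. Hence an optimal GUCI exists under each delay constraint $d>2$, but not without a constraint.
\item Suppose instead that the average phrase length may be at most $m>2$ times that of the run-length code of~\cite{YLH22}, for every source. Then the best factor lies between $1+1/(10m)$ and $1+1/m$ (Theorem~\ref{thm_rle}).
\item The code that attains $1+1/d$ is an asymptotically optimal GUCI (Theorem~\ref{thm_asym}).
\end{enumerate}
We make no claim about the maximum phrase length or about computational cost.

Section~\ref{sec_pre} fixes the notation. Section~\ref{sec_delay} discusses the delay and proves the lower bounds. The code is constructed in Section~\ref{sec_code}, and its optimality is proved in Section~\ref{sec_opt}. Section~\ref{sec_cmp} compares it with run-length encoding, Section~\ref{sec_asym} treats large entropy, and Section~\ref{sec_con} concludes.

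\section{Preliminaries}\label{sec_pre}
\subsection{Notations}
Let $\N=\{0,1,\ldots\}$ and $\N^{+}=\{1,2,\ldots\}$. We write $\log$ for $\log_2$, and $x^i$ for $i$ copies of a string $x$. Every string counts as a prefix of itself. Let $\cP$ be the set of distributions on $\N$ with $P(0)\geq P(1)\geq\cdots$ and $0<H(P)<\infty$. The probability $P(x)$ of a string is the product of the probabilities of its symbols. For $P\in\cP$ we always write
\[
H\triangleq H(P),\qquad q\triangleq 1-P(0),\qquad s\triangleq P(1).
\]
Thus $0<s\leq\min\{q,1-q\}\leq 1/2$. The uniform distribution on $\{0,\ldots,k-1\}$ is $U_k$, and $P_q\triangleq(1-q,q,0,\ldots)$ for $0<q\leq1/2$.

We use the standard bounds
\begin{equation}\label{eq_h}
h(x)\geq 4x(1-x)\geq 2\min\{x,1-x\},\qquad 0\leq x\leq 1.
\end{equation}
Put
\[
g(x)\triangleq h(\min\{x,1/2\}),\qquad 0\leq x\leq 1.
\]
This function is concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. Hence $g(x)/x$ is nonincreasing. Since $H\geq h(q)$ and $H\geq-\log P(0)$, we have
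\begin{equation}\label{eq_g}
s\leq q\leq g(q)\leq\min\{1,H\}.
\end{equation}

\subsection{Prefix codes and Elias $\delta$ code}
A countable family of positive integers $L_i$ is the family of lengths of a binary prefix code if and only if it satisfies the Kraft inequality $\sum_i2^{-L_i}\leq1$. The Elias $\delta$ code~\cite{Elias75} is a prefix code on $\N^{+}$ with lengths
\[
L_\delta(k)=1+\lfloor\log k\rfloor+2\lfloor\log(1+\lfloor\log k\rfloor)\rfloor .
\]

\subsection{Variable-to-variable length codes}
A dictionary $\cD$ is a set of nonempty finite strings over $\N$, called phrases. It is \emph{proper} if no phrase is a prefix of another. It is \emph{almost surely complete} (ASC) if, under each $P\in\cP$, the source sequence begins with a phrase with probability $1$. A VV code $\cC=(\cD,\varphi)$ consists of a proper ASC dictionary and a binary prefix code $\varphi$ on it. Its average phrase length and its coding rate are
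\[
\ell_P(\cD)\triangleq\sum_{\alpha\in\cD}P(\alpha)|\alpha|,\qquad
R_{\cC}\triangleq\frac{\sum_{\alpha\in\cD}P(\alpha)|\varphi(\alpha)|}{\ell_P(\cD)}.
\]
We require $\ell_P(\cD)<\infty$, since otherwise the rate is undefined. An ASC dictionary has at least two phrases, so every codeword is nonempty. We need the conservation of entropy.

\begin{lemma}[\cite{NM00}, {\cite[Lemma 2]{YLH22}}]\label{lem_cons}
If $\cD$ is proper and ASC and $P\in\cP$, then
\[
-\sum_{\alpha\in\cD}P(\alpha)\log P(\alpha)=H\ell_P(\cD).
\]
\end{lemma}

The \emph{redundancy per phrase} is $\rho(P)\triangleq\sum_{\alpha\in\cD}P(\alpha)|\varphi(\alpha)|-H\ell_P(\cD)$, so that
\begin{equation}\label{eq_ratio}
\frac{R_{\cC}}{H}=1+\frac{\rho(P)}{H\ell_P(\cD)}.
\end{equation}

\section{Delay of generalized universal coding of integers}\label{sec_delay}
In this section, we define the delay, explain the choice of its weight, and prove the lower bounds.

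\begin{definition}\label{def_delay}
The delay of a VV code $\cC=(\cD,\varphi)$ is
\[
d_{\cC}\triangleq\sup_{P\in\cP}g(q)\ell_P(\cD).
\]
A GUCI is optimal for delay $d$ if it minimizes $K_{\cC}^{*}$ among the GUCIs with $d_{\cC}\leq d$.
\end{definition}

This agrees with \eqref{eq_intro}. Since $R_{\cC}\geq1/\ell_P(\cD)$, a GUCI has $\ell_P(\cD)\geq1/(KH)$, so the unweighted supremum is always infinite. One might try the weight $\min\{1,H\}$, but it too gives an infinite supremum for every GUCI. Indeed, suppose that $\ell_P(\cD)\leq d$ whenever $H\geq1$. For any $P\in\cP$, the DPDs $(1-1/j)P+(1/j)U_{2^j}$ have entropy at least $1$ and converge pointwise to $P$. Fatou's lemma then gives $\ell_P(\cD)\leq d$ for all $P\in\cP$, which is impossible. The weight $g(q)$ depends only on $P(0)$, and it equals $\min\{1,H\}$ both for binary sources and for sources with $P(0)\leq1/2$.

For a VV code and a set $\cB\subseteq\cD$, let $Q(\cB)\triangleq\sum_{\alpha\in\cB}2^{-|\varphi(\alpha)|}$. By Lemma~\ref{lem_cons}, $\rho(P)=\sum_{\alpha}P(\alpha)\log\big(P(\alpha)2^{|\varphi(\alpha)|}\big)$. The log-sum inequality and $Q(\cD)\leq1$ give
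\begin{equation}\label{eq_logsum}
\rho(P)\geq P(\cB)\log\frac{P(\cB)}{Q(\cB)}+(1-P(\cB))\log\frac{1-P(\cB)}{1-Q(\cB)}.
\end{equation}
We first show that every VV code loses one bit per phrase at low entropy. For single symbols, the same lost bit underlies the bound $K\geq2$ of~\cite{YL21}.

\begin{lemma}\label{lem_bit}
Every VV code satisfies $\liminf_{H(P)\to0}\rho(P)\geq1$.
\end{lemma}
\begin{proof}
Let $\cB_k$ be the set of phrases with prefix $0^k$. Suppose first that $0^k\in\cD$ for some $k$. Then $\cB_k=\{0^k\}$, so $Q(\cB_k)\leq1/2$ and $P(\cB_k)=P(0)^k$.

Now suppose that no phrase consists only of zeros. Then $P(\cB_k)=P(0)^k$ for all $k$, because $\cD$ is ASC. The sets $\cB_k$ decrease to the empty set, so $Q(\cB_k)\leq1/2$ for some $k$.

In both cases $k$ does not depend on $P$, and \eqref{eq_logsum} yields
\[
\rho(P)\geq P(0)^k-h\big(P(0)^k\big).
\]
Since $P(0)\geq2^{-H}$, the right-hand side tends to $1$ as $H\to0$.
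\end{proof}

\begin{theorem}\label{thm_conv}
Let $\cC=(\cD,\varphi)$ be a GUCI with expansion factor $K$. Then $K>1$ and
\begin{equation}\label{eq_conv}
d_{\cC}\geq\liminf_{H(P)\to0}H(P)\ell_P(\cD)\geq\frac{1}{K-1}.
\end{equation}
Moreover, $d_{\cC}>2$.
\end{theorem}
\begin{proof}
By \eqref{eq_ratio}, $\rho(P)\leq(K-1)H\ell_P(\cD)$. Lemma~\ref{lem_bit} gives $K>1$ and the second inequality in \eqref{eq_conv}. The first inequality holds because $H(P_q)=g(q)\to0$ as $q\to0$.

Let $\mathcal{I}$ be the set of strings over $\{0,1\}$, including the empty string, that have no prefix in $\cD$. Summing over $n\geq0$ the probability that the first phrase is longer than $n$, we get
\[
\ell_{P_q}(\cD)=\sum_{x\in\mathcal{I}}P_q(x).
\]
By \eqref{eq_conv}, this tends to infinity as $q\to0$, so $\mathcal{I}$ is infinite. It is closed under taking prefixes, and hence contains a string of each length. Taking $q=1/2$ gives $d_{\cC}\geq\sum_{n\geq0}2^{-n}=2$.

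Suppose that $d_{\cC}=2$. Then $\mathcal{I}$ has exactly one string of each length, so it consists of the prefixes of one infinite binary sequence. If this sequence has only zeros, then $g(q)\ell_{P_q}(\cD)=h(q)/q$ is unbounded, a contradiction. If its first $1$ is in position $k$, then for all $q\leq1/2$,
\[
\ell_{P_q}(\cD)\leq k+\sum_{j\geq0}q(1-q)^j=k+1.
\]
This contradicts $\ell_{P_q}(\cD)\to\infty$.
\end{proof}

\section{Construction of GUCI with a prescribed delay}\label{sec_code}
To meet Theorem~\ref{thm_conv}, we need long phrases on average while losing only about one bit per phrase on binary sources. Most phrases of our code are short and are encoded symbol by symbol with a code $\psi$. A long run of ones starts a rare phrase. The parser uses the beginning of this phrase to estimate $P(0)$ and $P(1)$, and then extends it so that the overall average length falls just below $d/g(q)$. The rest of a rare phrase, after the initial run, is encoded with a code $\Phi$ of sublinear redundancy. Thus the rare phrases supply the required length at almost no cost in $\rho(P)$.

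\subsection{A code for single symbols}
Define $\lambda_1\triangleq1$ and
\[
\lambda_k\triangleq\min\Big\{\Big\lfloor\frac52+\frac32\log k\Big\rfloor,\ 7+L_\delta(k)\Big\},\qquad k\geq2.
\]
For $k=2,\ldots,6$, the first entry of the minimum is $4,4,5,5,6$. By convexity, $\sum_{k\geq6}k^{-3/2}\leq\int_{11/2}^{\infty}x^{-3/2}dx$. Hence
\[
\sum_{k\geq1}2^{-\lambda_k}\leq\frac12+\frac3{16}+2^{-3/2}\sum_{k\geq6}k^{-3/2}+2^{-7}
\leq\frac{89}{128}+\frac1{\sqrt{11}}<1-2^{-9}.
\]
The lengths
\[
L_\psi(0)=1,\qquad L_\psi(1)=2,\qquad L_\psi(k+1)=2+\lambda_k\quad(k\geq1)
\]
therefore have Kraft sum less than $1-2^{-11}$. We fix a prefix code $\psi$ on $\N$ with these lengths, together with one spare word $\xi$ of length $11$, such that $\xi,\psi(0),\psi(1),\ldots$ form a prefix code. Let
\[
\Delta(P)\triangleq\sum_{n\geq0}P(n)L_\psi(n)-H\geq0.
\]
Two lemmas bound $\Delta(P)$. The first uses the familiar decomposition of a DPD into uniform distributions; see~\cite{R79} and~\cite[Lemma~3]{YHZ26}.

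\begin{lemma}\label{lem_tail}
Every DPD $F$ on $\N^{+}$ satisfies
\[
\sum_{k\geq1}F(k)\lambda_k\leq\frac32H(F)+\frac12+F(1).
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq_partial}
\lambda_1+\cdots+\lambda_k\leq\frac32k\log k+\frac k2+1.
\end{equation}
For $k=1,\ldots,6$, the left-hand side is $1,5,9,14,19,25$, and the right-hand side is at least $1,5,9,15,20,27$. For $k\geq7$,
\[
k\log k-(k-1)\log(k-1)=\log k+\log\Big(1+\frac1{k-1}\Big)^{k-1}\geq\log k+6\log\frac76>\log k+\frac43 .
\]
So the right-hand side of \eqref{eq_partial} grows by at least $\frac52+\frac32\log k\geq\lambda_k$ from $k-1$ to $k$. This proves \eqref{eq_partial}.

Put $w_k=k(F(k)-F(k+1))\geq0$. Then $\sum_kw_k=1$, $\sum_kw_k/k=F(1)$, and $F$ is the mixture with weights $w_k$ of the uniform distributions on $\{1,\ldots,k\}$. Concavity of entropy gives $\sum_kw_k\log k\leq H(F)$. Multiplying \eqref{eq_partial} by $w_k/k$ and summing over $k$ completes the proof.
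\end{proof}

\begin{lemma}\label{lem_psi}
For all $P\in\cP$,
\begin{enumerate}
\item $g(q)\Delta(P)\leq(1-s)H$;
\item $\Delta(P)\leq10+2\log(1+H)$;
\item $\displaystyle\frac{\Delta(P)}{1-s}-2s^7\leq\Big(1-\frac{s^8}{64}\Big)\frac{H}{g(q)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Put $r=q-s$ and $v=qh(s/q)$. If $r>0$, let $F(k)=P(k+1)/r$ for $k\geq1$, and put $z=rH(F)$. If $r=0$, put $z=0$. The chain rule gives $H=h(q)+v+z$. By \eqref{eq_h}, $P(2)\leq\min\{s,r\}\leq v/2$. Lemma~\ref{lem_tail} therefore gives
\begin{equation}\label{eq_EL}
H+\Delta(P)=1+q+\sum_{k\geq1}P(k+1)\lambda_k\leq1+q+\frac r2+\frac v2+\frac32z .
\end{equation}

Suppose that $q\leq1/2$. From \eqref{eq_EL}, $h(q)\geq2q$ and $s\leq1/2$, we get
\[
\Delta(P)\leq1-q+r+\frac z2=1-s+\frac z2\leq(1-s)(1+z).
\]
The claim follows because $g(q)(1+z)\leq h(q)+z\leq H$.

Suppose that $q>1/2$, so that $g(q)=1$ and $q\leq1-s$. By \eqref{eq_EL},
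\[
(1-s)H-\Delta(P)\geq\Big(\frac12-s\Big)H+\frac32h(q)+v-1-q-\frac r2 .
\]
Every nonzero symbol has probability at most $s$, so $H\geq-(1-q)\log(1-q)-q\log s$. Hence $(1-s)H-\Delta(P)\geq f(q)$, where
\[
f(u)\triangleq\Big(\frac12-s\Big)\Big[(1-u)\log\frac1{1-u}+u\log\frac1s\Big]+\frac32h(u)+uh\Big(\frac su\Big)-1-u-\frac{u-s}2 .
\]
For fixed $s$, each term is concave on $[1/2,1-s]$. It suffices to check that $f\geq0$ at the two endpoints. At $u=1/2$ the square bracket is at least $1$, so $f(1/2)\geq\frac12(\frac12-s)\geq0$.

At $u=1-s$, put $x=2s$. The square bracket equals $1+\log(1/x)$. Also, $h(u)+uh(s/u)$ is the entropy of $(s,s,1-2s)$, which is $h(x)+x$. Using \eqref{eq_h}, we obtain
\begin{align*}
f(1-s)&=\frac{1-x}2\log\frac1x+\frac12h\Big(\frac x2\Big)+h(x)+\frac32x-2\\
&\geq\frac{1-x}2\Big(\log\frac1x+9x-4\Big).
\end{align*}
The minimum of $\log(1/x)+9x$ over $x>0$ is $\log(9e\ln2)$, and $9e\ln2>16$. Thus $f(1-s)\geq0$.

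2) For all $n\in\N$,
\[
L_\psi(n)\leq9+L_\delta(n+1)\leq10+\log(n+1)+2\log(1+\log(n+1)).
\]
Since $P(n)\leq1/(n+1)$, we have Wyner's inequality~\cite{W72}, $\sum_nP(n)\log(n+1)\leq H$. The claim follows from Jensen's inequality.

3) If $H\geq128$, part 2) gives $\Delta(P)\leq H/4$. The left-hand side is then at most $H/2$, which suffices. If $H<128$, then $g(q)\geq s$ gives $2s^7\geq(s^8/64)H/g(q)$, and the claim follows from part 1).
\end{proof}

\subsection{A code for long strings}
Let $\cW$ be the set of finite strings over $\N$ that end in a nonzero symbol. We need a bound of the type in~\cite{FSW02}, for strings of variable length and with a power saving. The proof combines geometric quantization of decreasing probabilities, in the spirit of~\cite{S07}, with Shtarkov's normalization of the maximum likelihood~\cite{Sh87}. Any exponent below $1$ would serve our purpose, and we do not optimize it.

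\begin{lemma}\label{lem_phi}
There are a prefix code $\Phi$ on $\cW$ and an absolute constant $c>0$ such that
\[
|\Phi(x)|\leq\log\frac1{P(x)}+c\Big(\log\frac1{P(x)}\Big)^{6/7}
\]
for all $x\in\cW$ and $P\in\cP$ with $P(x)>0$.
\end{lemma}
\begin{proof}
All implied constants in this proof are absolute. For a positive integer $a$, put
\[
A=2^{a^2},\qquad\Lambda=\{2^{-j/a^2}: j=0,1,\ldots,2a^4\},\qquad\sigma=2^{1/a^2}+A^{-1}+a2^{-a}.
\]
Since $\sigma=1+O(a^{-2})$, there is an integer $a_0\geq1$ such that $\sigma^2\leq2^{1/(2a)}$ for $a\geq a_0$. Fix such an $a$. Let $\mathcal{F}$ be the set of functions $f$ on $\N^{+}$ that are nonincreasing with values in $\Lambda$ on $\{1,\ldots,A\}$, equal $k^{-1-1/a}$ at each $k>A$, and satisfy $\sum_kf(k)\leq\sigma$. Such a function is determined by how often it takes each value on $\{1,\ldots,A\}$. Hence
\[
|\mathcal{F}|\leq(A+1)^{2a^4+1}=2^{O(a^6)}.
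\]

For every DPD $F$ on $\N^{+}$, some $f\in\mathcal{F}$ satisfies $F(k)^{1+1/a}\leq f(k)$ for all $k$. For $k>A$ this follows from $F(k)\leq1/k$. For $k\leq A$, round $F(k)$ up to the nearest element of $\Lambda$. Then $f(k)\leq2^{1/a^2}F(k)+A^{-2}$. Together with $\sum_{k>A}k^{-1-1/a}\leq a2^{-a}$, this gives $\sum_kf(k)\leq\sigma$.

Write $x\in\cW$ uniquely as $0^{i_1-1}n_1\cdots0^{i_w-1}n_w$, with $w,i_j,n_j\in\N^{+}$. Then $P(x)\leq2^{-w}$ and
\[
P(x)=\prod_{j=1}^wF_1(i_j)F_2(n_j),\qquad F_1(i)=q(1-q)^{i-1},\quad F_2(n)=\frac{P(n)}q .
\]
Both $F_1$ and $F_2$ are DPDs on $\N^{+}$. Therefore $\widehat P(x)\triangleq\sup_{P\in\cP}P(x)$, which is positive, satisfies
\[
\widehat P(x)^{1+2/a}\leq2^{-w/a}\sum_{f_1,f_2\in\mathcal{F}}\prod_{j=1}^wf_1(i_j)f_2(n_j).
\]
Summing over $x$, we get
\[
Z_a\triangleq\sum_{x\in\cW}\widehat P(x)^{1+2/a}\leq|\mathcal{F}|^2\sum_{w\geq1}2^{-w/(2a)}=2^{O(a^6)}.
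\]

The function $\mu(x)=\sum_{a\geq a_0}2^{-a}\widehat P(x)^{1+2/a}/Z_a$ is positive and has total mass at most $1$. Let $\Phi$ be a prefix code with lengths $\lceil-\log\mu(x)\rceil$. With $B=-\log P(x)\geq1$, we have $|\Phi(x)|\leq(1+2/a)B+O(a^6)$ for every $a\geq a_0$. The choice $a=\max\{a_0,\lceil B^{1/7}\rceil\}$ proves the lemma.
\end{proof}

\subsection{The dictionary and the encoder}
Fix $d>2$, and put $b\triangleq\min\{d-2,1/64\}$. With $c$ from Lemma~\ref{lem_phi}, choose an integer $t\geq32$ such that
\[
\max\{d+17,\,cd^2\}\,2^{8-t/4}\leq b/2.
\]
For $P\in\cP$, write $\tau\triangleq bs^8$. Since $s\leq1/2$,
\begin{equation}\label{eq_t}
\max\{d+17,\,cd^2\}\,s^{t/4}\leq\tau/2\qquad\text{for all }P\in\cP.
\end{equation}

Consider the following procedure, in which each step reads new source symbols.
\begin{enumerate}
\item Read $8$ symbols. Set $I=1$ if all of them equal $1$, and $I=0$ otherwise.
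\item For $j=1,\ldots,3t$, read up to and including the next $1$, and let $G_j$ be the number of symbols read. Set $N=G_1\cdots G_t$ and $G=G_{t+1}\cdots G_{3t}$.
\item Read $N$ symbols. If $S$ of them equal $1$, set $\hat s=\min\{1/2,S/N\}$.
\item Read until $N$ nonzero symbols have appeared. If this takes $T$ symbols, set $\hat q=N/T$.
\item Read $\lceil GV\rceil$ symbols, where
\[
V=\frac{d-bI}{g(\hat q)}-\frac1{1-\hat s}.
\]
\item Read up to and including the next nonzero symbol.
\end{enumerate}
Step 5 is well defined because $V\geq d-b-2\geq0$. The procedure does not use $P$. Let $\cE$ be the set of strings read in its completed runs. This set is proper, since the decision to stop depends only on the symbols already read. It is ASC since $s>0$, and step 6 ensures that $\cE\subseteq\cW$.

The code $\cC_d=(\cD_d,\varphi_d)$ has the dictionary
\[
\cD_d\triangleq\{1^in: 0\leq i<2t,\ n\in\N,\ n\neq1\}\cup\{1^{2t}y: y\in\cE\},
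\]
which is again proper and ASC. Its encoder is
\[
\varphi_d(1^in)=\psi(1)^i\psi(n),\qquad\varphi_d(1^{2t}y)=\psi(1)^{2t}\Phi(y),
\]
with one exception: the phrase $1^60$ receives the spare word $\xi$, which has $11$ bits instead of $13$. This small saving will absorb all the error terms. Since $\Phi$ and $\{\xi,\psi(0),\psi(1),\ldots\}$ are prefix codes, so is $\varphi_d$.

The next theorem controls the average phrase length from both sides.

\begin{theorem}\label{thm_len}
For every $d>2$ and $P\in\cP$,
\[
d-\frac32\tau\leq g(q)\ell_P(\cD_d)\leq d-\frac12\tau .
\]
\end{theorem}
\begin{proof}
The $G_j$ are independent geometric variables with mean $1/s$. Moreover,
\[
\E\frac1{G_j}=\frac{s\ln(1/s)}{1-s}\leq\sqrt s,
\]
because the logarithmic mean of $s$ and $1$ is at least their geometric mean. Hence
\begin{equation}\label{eq_NG}
\E N=s^{-t},\qquad\E G=s^{-2t},\qquad\E[N^{-1/2}]\leq(\E[N^{-1}])^{1/2}\leq s^{t/4}.
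\end{equation}
Since the source is memoryless, $G$ is independent of $V$. Also, $\E I=s^8$.

As $g$ is nondecreasing and $g(x)/x$ is nonincreasing, $g(q)/g(\hat q)$ lies between $1$ and $q/\hat q=qT/N$. Given $N$, the variable $qT/N$ has mean $1$ and variance $(1-q)/N$. Thus
\[
\E\Big|\frac{g(q)}{g(\hat q)}-1\Big|\leq\E[N^{-1/2}]\leq s^{t/4}.
\]
Given $N$, the variable $S/N$ has mean $s$ and variance at most $1/(4N)$. Since $s,\hat s\leq1/2$,
\[
\E\Big|\frac1{1-\hat s}-\frac1{1-s}\Big|\leq4\,\E\Big|\frac SN-s\Big|\leq2s^{t/4}.
\]
These two estimates show that $\E V$ is finite and that
\begin{equation}\label{eq_V}
\Big|g(q)\Big(\E V+\frac1{1-s}\Big)-(d-\tau)\Big|\leq(d+2)s^{t/4}.
\end{equation}

Adding the expected lengths of the six steps gives
\[
\ell_P(\cE)=8+\frac{3t}s+s^{-t}+\frac{s^{-t}}q+\E\lceil GV\rceil+\frac1q .
\]
By independence and \eqref{eq_NG}, $0\leq\E\lceil GV\rceil-s^{-2t}\E V\leq1$. Using $q\geq s$ and $t\leq s^{-t}$, we obtain
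\begin{equation}\label{eq_E}
0\leq s^{2t}\ell_P(\cE)-\E V\leq15s^{t-1}.
\end{equation}
For $1\leq j\leq2t$, a phrase of $\cD_d$ has a $j$th symbol exactly when the first $j-1$ source symbols are ones. Therefore
\begin{equation}\label{eq_len}
\ell_P(\cD_d)=\ell_0+s^{2t}\ell_P(\cE),\qquad\ell_0\triangleq\frac{1-s^{2t}}{1-s}.
\end{equation}
Here $0\leq\frac1{1-s}-\ell_0\leq s^{t-1}$. Combining this with \eqref{eq_V}--\eqref{eq_len}, and then using \eqref{eq_t}, we get
\[
\big|g(q)\ell_P(\cD_d)-(d-\tau)\big|\leq(d+17)s^{t/4}\leq\tau/2.\qedhere
\]
\end{proof}

\section{The exact value of $K_{\cC}^{*}$ for optimal GUCI}\label{sec_opt}
We can now prove the main theorem.

\begin{theorem}\label{thm_main}
Let $d$ and $K$ be real numbers. A GUCI with expansion factor $K$ and delay at most $d$ exists if and only if $d>2$ and $K\geq1+1/d$. For each $d>2$, the code $\cC_d$ is optimal for delay $d$, and
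\[
d_{\cC_d}=d,\qquad K_{\cC_d}^{*}=1+\frac1d .
\]
\end{theorem}
\begin{proof}
The conditions are necessary by Theorem~\ref{thm_conv}. Fix $d>2$ and $P\in\cP$, and write $\ell=\ell_P(\cD_d)$. Theorem~\ref{thm_len} gives $d_{\cC_d}\leq d$. With \eqref{eq_g}, it also gives $H\ell\geq g(q)\ell\geq1$.

Apart from the exceptional phrase, the $j$th source symbol, for $j\leq2t$, is encoded by $\psi$ exactly when the preceding symbols are all ones. This event is independent of the $j$th symbol. Hence
\[
\sum_{\alpha\in\cD_d}P(\alpha)|\varphi_d(\alpha)|=\ell_0\big(H+\Delta(P)\big)-2s^6P(0)+s^{2t}\sum_{y\in\cE}P(y)|\Phi(y)|.
\]
By Lemma~\ref{lem_phi}, Lemma~\ref{lem_cons} and Jensen's inequality,
\[
\sum_{y\in\cE}P(y)|\Phi(y)|\leq H\ell_P(\cE)+c\big(H\ell_P(\cE)\big)^{6/7}.
\]
We subtract $H\ell$, using \eqref{eq_len}. Since $P(0)\geq s$ and $s^{2t}\ell_P(\cE)\leq\ell$, we obtain
\begin{equation}\label{eq_rho}
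\rho(P)\leq\ell_0\Delta(P)-2s^7+cs^{2t/7}(H\ell)^{6/7}.
\end{equation}

We have $\ell_0\leq1/(1-s)$ and $\tau\leq s^8/64$. So by part 3) of Lemma~\ref{lem_psi}, the first two terms of \eqref{eq_rho} total at most $(1-\tau)H/g(q)$. The last term is at most $cs^{t/4}H\ell$, which by \eqref{eq_t} is at most $\tau H\ell/(2d^2)$. Dividing by $H\ell$ and applying Theorem~\ref{thm_len}, we get
\begin{align*}
\frac{\rho(P)}{H\ell}&\leq\frac{1-\tau}{d-3\tau/2}+\frac{\tau}{2d^2}\\
&=\frac1d-\frac{(d-3/2)\tau}{d(d-3\tau/2)}+\frac{\tau}{2d^2}\\
&\leq\frac1d,
\end{align*}
where the last step uses $d-3/2>1/2$. By \eqref{eq_ratio}, $\cC_d$ is a GUCI with $K_{\cC_d}^{*}\leq1+1/d$. Finally, Theorem~\ref{thm_conv} gives
\[
d\geq d_{\cC_d}\geq\frac1{K_{\cC_d}^{*}-1}\geq d,
\]
so equality holds throughout.
\end{proof}

\begin{remark}
Letting $d\to\infty$ recovers $\inf_{\cC}K_{\cC}^{*}=1$. By Theorem~\ref{thm_conv}, this infimum is not attained. Thus no GUCI is optimal in the unconstrained sense of~\cite{YLH22}.
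\end{remark}

\begin{remark}
The value $1+1/d$ does not depend on the exact form of the weight in Definition~\ref{def_delay}. Replace $g(q)$ by any weight $\omega(P)$ with $0\leq\omega(P)\leq g(q)$ and $\omega(P_q)/h(q)\to1$ as $q\to0$. Then $\cC_d$ still has delay at most $d$, and the second inequality in \eqref{eq_conv} still forces $K\geq1+1/d$. So for $d>2$ the optimum is unchanged.
\end{remark}

\section{Comparison of the average phrase lengths of $\cC_d$ and run-length encoding}\label{sec_cmp}
The codes of~\cite{YLH22} use the dictionary $\cD_{RLE}=\{0^in: i\in\N,\ n\in\N^{+}\}$, for which $\ell_P(\cD_{RLE})=1/q$. Their delay is infinite, because $h(q)/q$ is unbounded. By Theorem~\ref{thm_len} and \eqref{eq_g},
\begin{equation}\label{eq_cmp}
\frac{\ell_P(\cD_d)}{\ell_P(\cD_{RLE})}\leq\frac{dq}{g(q)}\leq d .
\end{equation}
The middle term is at most $d/2$ when $P(0)\geq1/2$, and it tends to $0$ as $P(0)\to1$. So $\cC_d$ lowers the expansion factor from $2$ to $1+1/d$, and on sufficiently sparse sources it also has shorter phrases on average.

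One may prefer to take $\ell_P(\cD_{RLE})$ as the unit of length. The codes $\cC_d$ then remain optimal up to a constant multiple of $K-1$.

\begin{theorem}\label{thm_rle}
For $m>2$, let $K(m)$ be the infimum of $K_{\cC}^{*}$ over the GUCIs $\cC=(\cD,\varphi)$ with $\ell_P(\cD)\leq m\,\ell_P(\cD_{RLE})$ for all $P\in\cP$. Then
\[
1+\frac1{10m}\leq K(m)\leq1+\frac1m .
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm_main} and \eqref{eq_cmp} with $d=m$.

For the lower bound, take such a GUCI with expansion factor $K$. Let $\cB$ be the set of phrases that begin with $0$ or $1$, and put $x=Q(\cB)\in(0,1)$. We have $U_2(\cB)=1$ and $U_4(\cB)=1/2$, so \eqref{eq_logsum} gives
\[
\rho(U_2)+2\rho(U_4)\geq\log\frac1{4x^2(1-x)}\geq\log\frac{27}{16}>\frac34 .
\]
On the other hand, \eqref{eq_ratio} gives
\[
\rho(U_2)+2\rho(U_4)\leq(K-1)\big(\ell_{U_2}(\cD)+4\ell_{U_4}(\cD)\big)\leq(K-1)\Big(2m+\frac{16m}3\Big).
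\]
Hence $K-1>9/(88m)>1/(10m)$.
\end{proof}

\section{Asymptotically optimal GUCI}\label{sec_asym}
Following~\cite{YLH22}, a GUCI is \emph{asymptotically optimal} if $R_{\cC}/H$ is bounded on $\cP$ by a function of $H$ that tends to $1$ as $H\to\infty$. This property costs nothing in expansion factor or delay.

\begin{theorem}\label{thm_asym}
For every $d>2$ and $P\in\cP$,
\[
\frac{R_{\cC_d}}{H}\leq1+\min\Big\{\frac1d,\ \frac{10+2\log(1+H)}{H}+\frac{c}{H^{1/7}}\Big\},
\]
where $c$ is the absolute constant of Lemma~\ref{lem_phi}. In particular, $\cC_d$ is asymptotically optimal.
\end{theorem}
\begin{proof}
The first bound is Theorem~\ref{thm_main}. For the second, divide \eqref{eq_rho} by $H\ell$ and use $\ell\geq\ell_0\geq1$. This gives
\[
\frac{\rho(P)}{H\ell}\leq\frac{\Delta(P)}H+\frac c{H^{1/7}}.
\]
Now apply part 2) of Lemma~\ref{lem_psi} and \eqref{eq_ratio}.
\end{proof}

\section{Conclusions}\label{sec_con}
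We have found all achievable pairs of delay and expansion factor for GUCI, with delay as in Definition~\ref{def_delay}. The delay must exceed $2$. For each $d>2$ the least expansion factor is exactly $1+1/d$, and it is attained by an asymptotically optimal code. The lower bound comes from one bit lost per phrase at low entropy. The construction matches it by obtaining the required average length from rare phrases of small relative redundancy.

These phrases are extremely long, so the code establishes a limit and is not meant for direct use. We have not determined the best factor under a constraint on higher moments of the phrase length, or the exact constant in Theorem~\ref{thm_rle}.

\end{document}
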